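# Classification of Surjective Termwise Dualities for Sums of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Attouch–Théra duality principle to a necessary and sufficient condition. We work in real Banach spaces of dimension at least two, with surjective transformations of the maximal monotone operators, or of the convex subdifferentials, applied term by term. No continuity or linearity is assumed. For a sum of two operators, the transformations which convert solutions in both directions by fixed rules are exactly those induced by affine similarities of the duality product. For a difference of two operators, preservation of solvability in both directions already gives this conclusion. For a sum of three or more operators, fixed conversion rules allow only changes of variable. As a consequence, we characterize the Fenchel and Singer–Toland dualities among such transformations.

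*Keywords:* Attouch–Théra duality, Singer–Toland duality, Legendre–Fenchel transform, partial inverse, maximal monotone operators, reflexivity.

*2020 Mathematics Subject Classification:* 47H05, 49N15, 46B10.

## 1. Introduction

Optimality conditions, variational inequalities and equilibrium problems often take the form

$$Ax+Bx\ni 0, \tag{1.1}$$

where $A$ and $B$ are multivalued operators. A solution $x$ comes with a multiplier, that is, an element $y\in Ax$ such that $-y\in Bx$. Extending work of Mosco [14], Attouch and Théra [3, Theorem 3.1] took this multiplier as the unknown and obtained the equivalent equation

$$A^{-1}y-B^{-1}(-y)\ni 0. \tag{1.2}$$

Their principle contains Fenchel duality, which concerns a sum of two subdifferentials, and Singer–Toland duality [19, 21], which concerns a difference. Each operator is transformed on its own, and solutions are converted by a rule that does not depend on the operators.

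In this paper we determine all the transformations with these features, under two standing assumptions. The spaces are real Banach spaces of dimension at least two. The transformations map the maximal monotone operators onto the maximal monotone operators, or the subdifferentials onto the subdifferentials. Theorem 3.2 then gives three conclusions.

- For a sum of two operators, every such duality comes from a single affine bijection of the graph space, whose linear part multiplies the duality product by a positive constant.
- For a difference, the same holds if one assumes only that the transformed equation is solvable exactly when the original one is.
- For a sum of three or more operators, every such duality is a change of variable. This accounts for the form of [3, Remark 3.4], where the dual of a three-term equation is a system in two unknowns.

Let us situate these results. The principle of [3] was extended to compositions with linear maps by Eckstein and Ferris [9], Robinson [16] and Pennanen [15]; see [6] for recent work without monotonicity. Bauschke, Boţ, Hare and Moursi [4] analysed its solution sets, and Zhang [25] studied Morse-theoretic invariants of Singer–Toland duality. Spingarn's partial inverse [20] interpolates between $A$ and $A^{-1}$. These works study given transformations. To our knowledge, the converse problem has not been treated.

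The closest converse result is the characterization of the Legendre transform by Artstein-Avidan and Milman [2]. It was extended to Banach spaces by Iusem, Reem and Svaiter [10] and related to reflexivity by Cheng and Luo [7]. These theorems rely on the pointwise order of convex functions. Our hypotheses involve only equations and their solutions, so they also apply to operators without a potential.

The main difficulty is to recover the points of $X\times X^*$ from the sole knowledge of which graphs meet. A question of the same kind for curves on surfaces is solved in [12]. Our tool is an exchange lemma (Lemma 3.6), which also holds in nonreflexive spaces. Once the points are recovered, we use a variant of the theorems of Alexandrov [1], Zeeman [24] and Lester [11] on maps preserving light cones.

In Sections 4.1 and 4.2 we characterize the Attouch–Théra, Fenchel and Singer–Toland transformations. In Section 4.3 we parametrize the two-term dualities of a Hilbert space by its orthogonal group.

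## 2. Preliminaries and notations

Throughout, $X$ and $Y$ are real Banach spaces of dimension at least two. For $z=(x,x^*)$ and $z'=(y,y^*)$ in $Z_X:=X\times X^*$, we set

$$q(z):=\langle x,x^*\rangle,\qquad z\cdot z':=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \pi z:=x,\qquad jz:=(x,-x^*).$$

The same symbols are used in $Z_Y$. This view of monotonicity through a quadratic form is developed in [18].

Operators are identified with their graphs. We write $A+B$ for the pointwise sum, $z+A$ for the translate of the graph by $z\in Z_X$, and $T(A)$ for the image of the graph under a map $T$. Thus $Ax-Bx\ni0$ is solvable if and only if $A\cap B\neq\emptyset$.

Let $\mathcal M(X)$ be the set of maximal monotone operators from $X$ to $X^*$. Let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions, and put $\mathcal S(X):=\{\partial f\mid f\in\Gamma_0(X)\}$. By Rockafellar's theorems [17], $\mathcal S(X)\subset\mathcal M(X)$, and $\partial f$ determines $f$ up to a constant.

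**The letter $\mathcal C$ stands for either $\mathcal M$ or $\mathcal S$.** Both classes are invariant under translations. They contain the normal cone operators $N_C$ of nonempty closed convex sets, the *horizontals* $X\times\{x^*\}$ and the *verticals* $\{x\}\times X^*$.

**Lemma 2.1.** *Let $z,z'\in Z_X$.*

(i) *If $A\in\mathcal C(X)$ and $z\notin A$, then $q(z-a)<0$ for some $a\in A$, and some member of $\mathcal C(X)$ contains $z$ and misses $A$. In particular, $A$ is determined by the members of $\mathcal C(X)$ that it meets.*

(ii) *If every member of $\mathcal C(X)$ containing $z$ contains $z'$, then $z=z'$.*

(iii) *Some member of $\mathcal C(X)$ contains both $z$ and $z'$ if and only if $q(z-z')\ge0$.*

**Proof.** In (i), maximality provides $a$, and $(z-a)+A$ misses $A$ by monotonicity. For (ii), use the horizontal and the vertical through $z$. In (iii), necessity is monotonicity. For sufficiency we may assume $z'=0$ and $z=(x,x^*)$. Then the subdifferential of $\max\{0,\langle\cdot-x,x^*\rangle\}$ contains both points. □

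A *similarity* is a map $T=L+w_0:Z_X\to Z_Y$, where $L$ is a linear bijection and $q\circ L=\lambda q$ for some $\lambda>0$. Since $Lz\cdot Lz'=\lambda\,z\cdot z'$, the closed graph theorem shows that $L$ is bounded. The map

$$T^\flat:=j\circ T\circ j$$

is again a similarity. We call $T$ *admissible* if $A\mapsto T(A)$ maps $\mathcal C(X)$ onto $\mathcal C(Y)$. For $\mathcal C=\mathcal M$, every similarity is admissible. When $X$ is reflexive, the symmetry $\Delta(x,x^*):=(x^*,x)$ used in [3] is a similarity from $Z_X$ onto $Z_{X^*}$.

We write $E^{-*}:=(E^*)^{-1}$ for an isomorphism $E$.

**Lemma 2.2.** *Let $T$ be a similarity.*

(i) *If $\pi T(x,x^*)$ does not depend on $x^*$, then*

$$T(x,x^*)=\big(Ex+u_0,\ \lambda E^{-*}(x^*+Sx)+u_0^*\big), \tag{2.1}$$

*where $E:X\to Y$ is an isomorphism and $S:X\to X^*$ is bounded and linear, with $\langle x,Sx\rangle=0$ for all $x$. Such a similarity is called **elementary**.*

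(ii) *If $\pi T(x,x^*)$ does not depend on $x$, then $X$ is reflexive and $T=T_0\circ\Delta$ with $T_0$ elementary.*

**Proof.** (i) Write $L(x,x^*)=(Ex,Wx^*+Dx)$. Then $E$ is onto, $\langle Ex,Dx\rangle=0$ and $\langle Ex,Wx^*\rangle=\lambda\langle x,x^*\rangle$. Hence $E$ is injective and $W=\lambda E^{-*}$. Take $S=\lambda^{-1}E^*D$.

(ii) Write $L(x,x^*)=(Ex^*,Wx+Dx^*)$. As above, $\langle Ex^*,Wx\rangle=\lambda\langle x,x^*\rangle$ and $E:X^*\to Y$ is an isomorphism. The preimage of a point $(0,u^*)$ under $L$ has $x^*=0$, so $W$ is onto $Y^*$. The canonical embedding of $X$ in $X^{**}$ equals $\lambda^{-1}E^*W$, and is therefore onto. Now apply (i) to $T\circ\Delta^{-1}$. □

We shall use Minty's theorem [13]: a monotone operator $A$ on a Hilbert space is maximal if and only if $I+A$ is onto. We also need the convex case of Zagrodny's mean value theorem [22]; see [23, Theorem 3.2.5].

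**Theorem 2.3.** [Zagrodny] *Let $g\in\Gamma_0(X)$, let $a\neq b$ with $g(a)<+\infty$, and let $r\le g(b)$ be a real number. There exist $c\in[a,b)$ and $(x_n,x_n^*)\in\partial g$ such that $x_n\to c$ and*

$$\liminf_n\,\langle c-x_n,x_n^*\rangle\ge0,\qquad \liminf_n\,\langle b-a,x_n^*\rangle\ge r-g(a).$$

## 3. The abstract result

### 3.1. The duality principle and its converse

Fix $m\ge2$ and let

$$\Sigma_X:=\{(x,x_1^*,\dots,x_m^*)\in X\times(X^*)^m\mid x_1^*+\dots+x_m^*=0\}.$$

An element of $\Sigma_X$ *certifies* $(A_1,\dots,A_m)$ if $x_i^*\in A_ix$ for all $i$. It then consists of a solution of $\sum_iA_ix\ni0$ together with multipliers. For $m=2$ we identify $(x,x^*,-x^*)$ with $(x,x^*)\in Z_X$.

**Definition 3.1.** A *duality scheme of order $m$* on $\mathcal C$ consists of surjections $\Phi_1,\dots,\Phi_m:\mathcal C(X)\to\mathcal C(Y)$ and maps $\tau:\Sigma_X\to Y$, $\sigma:\Sigma_Y\to X$ such that, for all $A_1,\dots,A_m\in\mathcal C(X)$:

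(D1) if $\zeta$ certifies $(A_i)_i$, then $u=\tau(\zeta)$ solves $\sum_i(\Phi_iA_i)u\ni0$;

(D2) if $\omega$ certifies $(\Phi_iA_i)_i$, then $x=\sigma(\omega)$ solves $\sum_iA_ix\ni0$.

No regularity is required of any of these maps. In the passage from (1.1) to (1.2), both $\tau$ and $\sigma$ return the multiplier.

**Theorem 3.2.** *Let $X,Y$ be real Banach spaces of dimension at least two, and let $\mathcal C=\mathcal M$ or $\mathcal C=\mathcal S$.*

(a) *Let $T=L+w_0$ be a similarity, let $A,B:X\rightrightarrows X^*$ be arbitrary, let $f\in X^*$, and put $(r,s):=L(0,f)$. The equations*

$$Ax+Bx\ni f\qquad\text{and}\qquad T(A)u+T^\flat(B)(u-r)\ni s \tag{3.1}$$

*are equivalent. More precisely, if $(u,u^*)=T(x,x^*)$, then*

$$x^*\in Ax,\ \ f-x^*\in Bx\quad\Longleftrightarrow\quad u^*\in T(A)u,\ \ s-u^*\in T^\flat(B)(u-r).$$

(b) *A quadruple $(\Phi_1,\Phi_2,\tau,\sigma)$ is a duality scheme of order two if and only if there is an admissible similarity $T$ such that*

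$$\Phi_1A=T(A),\qquad \Phi_2B=T^\flat(B),\qquad \tau=\pi T,\qquad \sigma=\pi T^{-1}.$$

(c) *Two surjections $\Phi,\Psi:\mathcal C(X)\to\mathcal C(Y)$ satisfy*

$$Ax-Bx\ni0\ \text{ is solvable}\quad\Longleftrightarrow\quad(\Phi A)u-(\Psi B)u\ni0\ \text{ is solvable} \tag{3.2}$$

*for all $A,B\in\mathcal C(X)$ if and only if there is an admissible similarity $T$ with $\Phi A=\Psi A=T(A)$ for all $A$.*

(d) *Every duality scheme of order $m\ge3$ is a change of variable. That is, there are an isomorphism $E:X\to Y$, a point $u_0\in Y$ and $\lambda>0$ such that $\tau(x,x_1^*,\dots,x_m^*)=Ex+u_0$ and*

$$\sum_i(\Phi_iA_i)(Ex+u_0)=\lambda E^{-*}\sum_iA_ix$$

*for all $x\in X$ and all $A_1,\dots,A_m\in\mathcal C(X)$.*

Part (a) follows the geometrical argument of [3, Section 3.2]. Its proof applies to any affine bijection between products of linear spaces. For the symmetry $\Delta$, the second equation in (3.1) becomes $A^{-1}u-B^{-1}(f-u)\ni0$, the dual equation of [3, Theorem 3.1]. The new content lies in (b), (c) and (d).

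**Remark 3.3.** The following examples show the role of the hypotheses.

1. In (b), preservation of solvability is not enough. On a Hilbert space, let $\Phi_1$ be the identity, and let $\Phi_2$ exchange $I$ and $2I$ and fix all other operators. By Minty's theorem this preserves the solvability of (1.1). But $\Phi_1$ would force $T$ to be the identity.
2. Surjectivity cannot be dropped in (c). On a Hilbert space, $\Phi A=\Psi A=A+I$ satisfies (3.2).
3. Dimension one must be excluded. For $X=Y=\mathbb R$, the nonaffine map $(x,x^*)\mapsto(x^3,x^*)$ satisfies (3.2) and induces schemes of every order.

### 3.2. Geometry of the graph space

Given a surjection $\Phi:\mathcal C(X)\to\mathcal C(Y)$, we say that $z\in Z_X$ and $w\in Z_Y$ *correspond under $\Phi$* if

$$z\in A\iff w\in\Phi A\qquad\text{for all }A\in\mathcal C(X).$$

The next lemma is of Alexandrov–Zeeman type [1, 11, 24]. We give a proof that covers infinite dimension.

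**Lemma 3.4.** *Suppose that every $z\in Z_X$ corresponds to some $w\in Z_Y$, and every $w$ to some $z$. Then this correspondence is an admissible similarity $T$, and $\Phi A=T(A)$ for all $A$.*

**Proof.** By Lemma 2.1(ii), the correspondence is a bijection $T$, and clearly $\Phi A=T(A)$. By Lemma 2.1(iii),

$$q(z-z')\ge0\iff q(Tz-Tz')\ge0. \tag{3.3}$$

*Step 1: null segments.* For $a\neq b$ with $q(b-a)\ge0$, let $I(a,b)$ be the set of points $c$ such that

$$q(z-a)\ge0\ \text{ and }\ q(z-b)\ge0\quad\Longrightarrow\quad q(z-c)\ge0$$

for all $z$. We claim that $I(a,b)=\{a,b\}$ if $q(b-a)>0$, and $I(a,b)=[a,b]$ if $q(b-a)=0$. The inclusions $\supset$ are clear, since in the second case $q(z-\cdot)$ is affine on $[a,b]$.

For the reverse inclusions, assume $a=0$ and $b=(x,x^*)$, and let $c\in I(0,b)$. Testing with $z=tn$, $t\to+\infty$, gives

$$q(n)=0\ \text{ and }\ n\cdot b\le0\quad\Longrightarrow\quad n\cdot c\le0. \tag{3.4}$$

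Taking $n$ in $X\times\{0\}$ and in $\{0\}\times X^*$, we get $c=(\alpha x,\beta x^*)$ with $\alpha,\beta\ge0$. Since $b-c\in I(0,b)$ as well, we may take $\alpha,\beta\le1$.

If $q(b)>0$, the tests $z=(x,0)$ and $z=(0,x^*)$ give $(1-\alpha)\beta=\alpha(1-\beta)=0$. Hence $c\in\{0,b\}$.

Let $q(b)=0$. If $x=0$ or $x^*=0$, then $c\in[0,b]$. Otherwise choose $h$ with $\langle h,x^*\rangle=1$. It is linearly independent of $x$, so there is $h^*$ with $\langle h,h^*\rangle=0$ and $\langle x,h^*\rangle=-1$. Applying (3.4) to $n=\pm(h,h^*)$ gives $\alpha=\beta$. This proves the claim.

By (3.3), $T(I(a,b))=I(Ta,Tb)$. Consequently $q(Ta-Tb)$ is positive, zero or negative exactly when $q(a-b)$ is, and $T([a,b])=[Ta,Tb]$ when $q(a-b)=0$. The same holds for $T^{-1}$.

Call a line *null* if $q$ vanishes on its direction. Three points lie on a null line exactly when $q$ vanishes on their differences and one lies between the other two. Therefore $T$ maps null lines onto null lines.

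*Step 2: horizontals and verticals.* Let $\Pi$ be an affine plane contained in a horizontal or a vertical. All its lines are null, so $T$ maps each of them onto a line.

Fix a nondegenerate triangle in $\Pi$. The images of its vertices are not collinear, and they span a plane $\Pi'$. Every point of a plane lies on a line that meets the side lines of a given nondegenerate triangle in at least two distinct points. Applying this in $\Pi$ and in $\Pi'$ gives $T(\Pi)=\Pi'$.

By the fundamental theorem of affine geometry, a bijection between real affine planes that maps lines onto lines is affine. Since $\dim X\ge2$, it follows that $T$ is affine on every line contained in a horizontal or a vertical.

*Step 3: the scale factor.* Fix $c\in Z_X$. For $q(z)\ne0$, put

$$\rho(z):=\frac{q(T(c+z)-Tc)}{q(z)}>0.$$

Let $z=(x,x^*)$ and $z'=(y,x^*)$ lie in the domain of $\rho$. On the line through them, the numerator and the denominator are affine functions with the same zeros. If $q(z)\ne q(z')$, there is exactly one such zero, so the two functions are proportional and $\rho(z)=\rho(z')$. If $q(z)=q(z')$, we get the same equality by comparing both points with $(2x,x^*)$. Thus $\rho$ is constant on each horizontal, and likewise on each vertical.

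Two arbitrary points $(x,x^*)$ and $(y,y^*)$ of the domain can be joined through $(x,v^*)$ and $(y,v^*)$, where $v^*$ vanishes at neither $x$ nor $y$. Hence $\rho$ is a constant $\lambda(c)$, and

$$q(Tz-Tc)=\lambda(c)\,q(z-c)\qquad\text{for all }z,c.$$

By symmetry, $\lambda(c)=\lambda(z)$ whenever $q(z-c)\neq0$. Any two points $c,c'$ admit a common such $z$, so $\lambda$ is constant.

The bijection $L:=T-T0$ therefore satisfies $Lz\cdot Lz'=\lambda\,z\cdot z'$. Since $L$ is onto and the bilinear form is nondegenerate, $L$ is linear. □

We next identify the admissible similarities for subdifferentials.

**Lemma 3.5.** *A similarity $T$ maps $\mathcal S(X)$ onto $\mathcal S(Y)$ if and only if its linear part has one of the following forms:*

(i) *$L(x,x^*)=(Ex,\lambda E^{-*}x^*)$, where $E:X\to Y$ is an isomorphism;*

(ii) *$L(x,x^*)=(Ex^*,\lambda E^{-*}x)$, where $X$ is reflexive and $E:X^*\to Y$ is an isomorphism.*

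*In these cases $L(\partial f)$ equals $\partial(\lambda f\circ E^{-1})$ and $\partial(\lambda f^*\circ E^{-1})$ respectively. Moreover, $T^\flat$ is then admissible too.*

**Proof.** The formulas follow from the chain rule for an isomorphism and from $(\partial f)^{-1}=\partial f^*$. They prove sufficiency. Also $jLj=L$ in case (i) and $jLj=-L$ in case (ii), so $T^\flat$ has the same form as $T$.

For necessity we may assume $T=L$. For $z=(x,x^*)$ with $q(z)=0$, let $J(z)$ be the intersection of all subdifferentials containing $0$ and $z$. We claim that $J(z)\subset[0,z]$ if and only if $x=0$ or $x^*=0$.

If $x^*=0$, intersect $N_{[0,x]}$ with $X\times\{0\}$. If $x=0$, intersect $\partial\max\{0,\langle\cdot,x^*\rangle\}$ with $\{0\}\times X^*$. Suppose that both components are nonzero and that $0,z\in\partial f$. Then $0$ minimizes $f$, and $f(x)\le f(0)+\langle x,x^*\rangle=f(0)$. Hence $(x,0)\in J(z)\setminus[0,z]$, which proves the claim.

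Since $L(J(z))=J(Lz)$, the map $L$ sends each of the subspaces $X\times\{0\}$ and $\{0\}\times X^*$ into $(Y\times\{0\})\cup(\{0\}\times Y^*)$. Each is therefore sent into one of these two subspaces, and not both into the same one, because $L$ is onto. Lemma 2.2 now gives (i) or (ii), the operator $S$ in (2.1) being zero. □

### 3.3. An exchange lemma

The following lemma turns information about intersections into an inclusion of graphs.

**Lemma 3.6.** *Let $F,K,G,H\in\mathcal C(X)$. Suppose that a member of $\mathcal C(X)$ meets $F\cup K$ if and only if it meets $G\cup H$. Then $F\subset G\cup H$.*

**Proof.** Suppose not. After a translation, $0\in F\setminus(G\cup H)$. By maximality there are

$$(v_1,v_1^*)\in G,\qquad (v_2,v_2^*)\in H,\qquad\text{with }\ \langle v_i,v_i^*\rangle<0\ \ (i=1,2).$$

*The case $\mathcal C=\mathcal M$.* Let $P$ be a two-dimensional subspace containing $v_1$ and $v_2$. Give it a Euclidean norm $|\cdot|$ and identify $P^*$ with $P$. The set

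$$\{(x,x^*|_P)\mid (x,x^*)\in G,\ x\in P\}$$

is monotone, so it has a maximal monotone extension $\hat G\subset P\times P$. Since $\hat G$ contains a point where $q<0$, it does not contain $0$. By Minty's theorem it contains a point $(p_1,-p_1)$, and $p_1\ne0$. Define $\hat H$ and $p_2\neq0$ in the same way.

Choose a unit vector $e\perp p_1$, with the sign for which $\langle e,p_2\rangle\le0$. Put

$$B_0:=\{(s+|s|e,\ s-|s|e)\mid s\in P\}.$$

(This operator is studied for other purposes in [5].) It is monotone because $|s-s'|\ge\big||s|-|s'|\big|$, and it is maximal by Minty's theorem. For its point $b$ with parameter $s$,

$$q\big(b-(p_i,-p_i)\big)=|s|^2-\big||s|e-p_i\big|^2=2|s|\langle e,p_i\rangle-|p_i|^2<0.$$

Thus $B_0$ misses $\hat G$ and $\hat H$. The monotone operator

$$B:=\{(x,x^*)\in Z_X\mid x\in P,\ (x,x^*|_P)\in B_0\}$$

therefore contains $0$ and misses $G\cup H$.

The operator $B$ is maximal. Indeed, let $(x,x^*)$ be monotonically related to $B$. Since $\{0\}\times P^\perp\subset B$, we have $x\in P$. By the Hahn–Banach theorem, $(x,x^*|_P)$ is monotonically related to $B_0$, and so belongs to it. Hence $B\in\mathcal M(X)$ meets $F$ and misses $G\cup H$, a contradiction.

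*The case $\mathcal C=\mathcal S$.* Write $K=\partial k$, $G=\partial g$ and $H=\partial h$. For $\varphi\in\Gamma_0(X)$, put

$$D_\varphi:=\{tx\mid t>0,\ \varphi(x)<\varphi(0)\},$$

where $\varphi(0)=+\infty$ is allowed. This set is stable under sums and positive multiples, and it does not contain $0$.

Let $C$ be a closed convex cone, with polar $C^\circ=\{x^*\mid \langle\cdot,x^*\rangle\le0\text{ on }C\}$. Let $a\in G\cup H$ satisfy $a\in C\times C^\circ$ and $q(a)<0$. For $n\in N_C$ we have $q(n)=0$ and $a\cdot n\le0$. So $q<0$ on $a+N_C$, and this operator misses $F$, which contains $0$. It meets $G\cup H$ at $a$. The hypothesis therefore gives

$$(a+N_C)\cap K\ne\emptyset. \tag{3.5}$$

*Step 1: $v_1,v_2\in D_k$.* Apply (3.5) with $a=(v_i,v_i^*)$ and $C=\mathbb R_+v_i$. We obtain $(tv_i,\eta)\in\partial k$ with $t\ge1$ and $\langle tv_i,\eta\rangle<0$. The subgradient inequality gives $k(tv_i)<k(0)$.

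*Step 2: $-D_k$ misses $D_g$ and $D_h$.* By symmetry it suffices to treat $g$. Suppose that $g(x)<g(0)$ and $k(-\mu x)<k(0)$ for some $\mu>0$. The closed convex set

$$Q:=\{\xi\in X\mid k(\xi)\le k(-\mu x)\}$$

does not contain $0$. Choose $\ell\in X^*$ negative on $Q$. Then $\langle x,\ell\rangle>0$.

Apply Theorem 2.3 to $g$ on the segment from $x$ to $0$, with $g(x)<r\le g(0)$. We obtain $\theta\in(0,1]$ and $(x_n,x_n^*)\in\partial g$ such that

$$x_n\to\theta x,\qquad \limsup_n\,\langle x,x_n^*\rangle<0,\qquad \limsup_n\,\langle x_n-\theta x,x_n^*\rangle\le0.$$

For large $n$, the point $a=(v,v^*):=(x_n,x_n^*)$ thus satisfies

$$\langle v,v^*\rangle<0,\qquad \langle x,v^*\rangle<0,\qquad \langle v,\ell\rangle>0.$$

Apply (3.5) with $C=\mathbb R_+v+\mathbb R_+x$. There is $(\xi,\eta)\in\partial k$ with $\xi\in C$ and $\eta\in C^\circ$. Since $\xi+\mu x\in C$,

$$k(-\mu x)\ge k(\xi)-\langle\xi+\mu x,\eta\rangle\ge k(\xi).$$

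Hence $\xi\in Q\cap C$. This is impossible, because $\ell<0$ on $Q$ and $\ell\ge0$ on $C$.

*Step 3.* Let $C=-(\mathbb R_+v_1+\mathbb R_+v_2)$. The operator $N_C$ meets $F$ at $0$, so it meets $G\cup H$. By symmetry, assume $(x,x^*)\in N_C\cap G$. Then $\langle x,x^*\rangle=0$ and $\langle v_1,x^*\rangle\ge0$, whence

$$g(x)\le g(v_1)-\langle v_1-x,x^*\rangle\le g(v_1)<g(0).$$

So both $x$ and $v_1$ lie in $D_g$. Write $x=-\alpha v_1-\beta v_2$ with $\alpha,\beta\ge0$. Then $-\beta v_2=x+\alpha v_1\in D_g$. It follows that $\beta>0$ and $-v_2\in D_g$, which contradicts Steps 1 and 2. □

### 3.4. Proof of Theorem 3.2

**Proof of (a).** For $z=(x,x^*)$, the conditions on the left say that $z\in A$ and $z-(0,f)\in j(B)$. They are equivalent to $Tz\in T(A)$ and $Tz-(r,s)\in T(j(B))=j(T^\flat(B))$. These are the conditions on the right. □

**Proof of (c).** Sufficiency holds because a bijection preserves intersections. Conversely, assume (3.2), that is,

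$$A\cap B\ne\emptyset\iff\Phi A\cap\Psi B\ne\emptyset.$$

By Lemma 2.1(i), $\Phi$ and $\Psi$ are injective, hence bijective.

Suppose that $F\cup K=G\cup H$, with all four operators in $\mathcal C(X)$. Every member of $\mathcal C(Y)$ has the form $\Psi B$, so it meets $\Phi F\cup\Phi K$ if and only if it meets $\Phi G\cup\Phi H$. The same holds with $\Phi$ and $\Psi$ exchanged. Lemma 3.6, applied in $Y$, yields

$$F\cup K=G\cup H\quad\Longrightarrow\quad\Phi F\subset\Phi G\cup\Phi H\ \text{ and }\ \Psi F\subset\Psi G\cup\Psi H. \tag{3.6}$$

We show that each $z\in Z_X$ corresponds to one and the same point under $\Phi$ and under $\Psi$. After composing both maps with a translation, we may assume $z=0$. Put $F=X\times\{0\}$ and $V=\{0\}\times X^*$. These operators meet, so we can choose

$$w\in\Phi F\cap\Psi V.$$

*Step 1: if $0\notin B$, then $w\notin\Psi B$.* Choose $(b,b^*)\in B$ with $\langle b,b^*\rangle=-2t<0$. Let $G$, $H$ and $K$ be the normal cone operators of the sets

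$$\{\langle\cdot,b^*\rangle\ge-t\},\qquad\{\langle\cdot,b^*\rangle\le-t\},\qquad\{\langle\cdot,b^*\rangle=-t\}$$

respectively. Then $F\cup K=G\cup H$. Since $H$ misses $V$, we have $w\notin\Phi H$. By (3.6), $w\in\Phi G$.

Every point of $G$ has the form $(x,-\mu b^*)$ with $\mu\ge0$ and $\langle x,b^*\rangle\ge-t$. For such a point,

$$q\big((x,-\mu b^*)-(b,b^*)\big)=-(1+\mu)\langle x-b,b^*\rangle\le-t<0.$$

Thus $G$ misses $B$, and so $w\notin\Psi B$.

*Step 2: if $0\notin A$, then $w\notin\Phi A$.* Choose $(a,a^*)\in A$ with $\langle a,a^*\rangle=-2t<0$. This time let $G$, $H$ and $K$ be the translates by $(0,a^*/2)$ of $N_{-\mathbb R_+a}$, $N_{\mathbb R_+a}$ and $N_{\mathbb Ra}$ respectively. Then $V\cup K=G\cup H$. Every $(x,x^*)\in H$ satisfies $\langle a,x^*\rangle\le-t$, so $H$ misses $F$ and $w\notin\Psi H$. By (3.6), $w\in\Psi G$.

Every point of $G$ has the form $(-\mu a,x^*)$ with $\mu\ge0$ and $\langle a,x^*\rangle\ge-t$. For such a point,

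$$q\big((-\mu a,x^*)-(a,a^*)\big)=-(1+\mu)\langle a,x^*-a^*\rangle\le-t<0.$$

Thus $G$ misses $A$, and so $w\notin\Phi A$.

*Step 3: the converse implications.* Suppose that $w\notin\Phi A$. By Lemma 2.1(i), some $\Psi B$ contains $w$ and misses $\Phi A$. Then $B$ misses $A$, and $0\in B$ by Step 1. Hence $0\notin A$. In the same way, Step 2 shows that $w\notin\Psi B$ implies $0\notin B$.

Therefore $z$ and $w$ correspond under both $\Phi$ and $\Psi$. The same argument for $(\Phi^{-1},\Psi^{-1})$ shows that every $w\in Z_Y$ arises in this way. Lemma 3.4 completes the proof. □

**Proof of (b) and (d).** Sufficiency in (b) follows from (a) with $f=0$, since $T^\flat$ is admissible whenever $T$ is. Now consider a scheme of any order $m\ge2$, and fix an index $i$.

*Step 1.* Let $\zeta=(x,x_1^*,\dots,x_m^*)\in\Sigma_X$ and $z=(x,x_i^*)$. Take $A_i=\{x\}\times X^*$, and $A_k=X\times\{x_k^*\}$ for $k\ne i$. By (D1), some $\omega=(\tau(\zeta),u_1^*,\dots,u_m^*)$ certifies $(\Phi_kA_k)_k$. By (D2), $\sigma(\omega)=x$, because the domain of $A_i$ is $\{x\}$.

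Put $w=(\tau(\zeta),u_i^*)$. If $w\in\Phi_iA$, then $\omega$ still certifies the transformed tuple when $A_i$ is replaced by $A$. By (D2), $0\in Ax+\sum_{k\ne i}x_k^*$. Thus

$$w\in\Phi_iA\ \Longrightarrow\ z\in A\qquad\text{for all }A\in\mathcal C(X). \tag{3.7}$$

*Step 2.* Now let $w=(u,u_i^*)\in Z_Y$ be arbitrary, and complete it to $(u,u_1^*,\dots,u_m^*)\in\Sigma_Y$. By surjectivity, choose the $A_k$ so that $\Phi_iA_i=\{u\}\times Y^*$, and $\Phi_kA_k=Y\times\{u_k^*\}$ for $k\ne i$. By (D2), some $\zeta'=(y,y_1^*,\dots,y_m^*)$ certifies $(A_k)_k$. By (D1), $\tau(\zeta')=u$.

Put $z'=(y,y_i^*)$. Replacing $A_i$ by any $A$ containing $z'$ and using (D1) again, we obtain

$$z'\in A\ \Longrightarrow\ w\in\Phi_iA\qquad\text{for all }A\in\mathcal C(X). \tag{3.8}$$

*Step 3.* Apply Step 2 to the point $w$ of Step 1. By (3.7), (3.8) and Lemma 2.1(ii), $z'=z$. So $z$ corresponds to $w$ under $\Phi_i$. Every $z\in Z_X$ arises from some $\zeta$ in this way.

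For arbitrary $w\in Z_Y$, the point $z'$ of Step 2 therefore corresponds to some $w'$. By (3.8) and Lemma 2.1(ii), $w'=w$.

Lemma 3.4 now provides admissible similarities $T_i$ with $\Phi_iA=T_i(A)$. Moreover, for every $\zeta\in\Sigma_X$ there are $v_i^*\in Y^*$ such that

$$T_i(x,x_i^*)=(\tau(\zeta),v_i^*)\quad(1\le i\le m),\qquad \sum_iv_i^*=0. \tag{3.9}$$

The first identity comes from Step 1. For the second, choose $A_i$ with $\Phi_iA_i=Y\times\{v_i^*\}$ for every $i$. Then $\zeta$ certifies $(A_i)_i$, and (D1) applies.

*Step 4.* If $m=2$, (3.9) says that $\tau=\pi T_1$ and $T_2j=jT_1$, that is, $T_2=T_1^\flat$. Given $z$, let $A_1$ be the vertical through $z$ and $A_2$ the horizontal through $jz$. Then (D2) gives $\sigma(T_1z)=\pi z$. This proves (b).

If $m\ge3$, any two of the multipliers in $\zeta$ can be prescribed independently. By (3.9), $\pi T_i(x,x^*)=\pi T_k(x,0)$ for all $i\ne k$ and all $x,x^*$. Hence the $T_i$ are elementary and have the same first component:

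$$T_i(x,x^*)=\big(Ex+u_0,\ \lambda_iE^{-*}(x^*+S_ix)+c_i^*\big).$$

The second identity in (3.9), taken at $\zeta=0$, gives $\sum_ic_i^*=0$. Taken at $x=0$, it shows that the $\lambda_i$ are equal. Taken with all $x_i^*=0$, it then gives $\sum_iS_i=0$. Summing the formulas

$$(\Phi_iA_i)(Ex+u_0)=\lambda E^{-*}(A_ix+S_ix)+c_i^*$$

proves (d). □

## 4. Applications

We keep the assumption that $X$ and $Y$ have dimension at least two.

### 4.1. Attouch–Théra and Fenchel duality

For an elementary similarity (2.1), the operator $T(A)+T^\flat(B)$ takes the value $\lambda E^{-*}(Ax+Bx)$ at $Ex+u_0$. The associated scheme is therefore a change of variable, in which a skew affine term is moved from one summand to the other.

**Corollary 4.1.** *Consider a duality scheme of order two, and assume one of the following:*

(i) *the dual solution $\tau(x,x^*)$ depends only on the multiplier $x^*$;*

(ii) *$\mathcal C=\mathcal S$, and the scheme is not induced by an elementary similarity.*

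*Then $X$ is reflexive, and the scheme is the Attouch–Théra transformation $(A,B)\mapsto(A^{-1},-B^{-1}(-\,\cdot))$ followed by an elementary one.*

**Proof.** Apply Theorem 3.2(b), then Lemma 2.2(ii) in the first case and Lemma 3.5 in the second. □

In particular, up to changes of variable, the only nontrivial scheme for $\partial f(x)+\partial g(x)\ni0$ leads to the Fenchel dual equation $\partial f^*(y)-\partial g^*(-y)\ni0$.

### 4.2. Singer–Toland duality

Following Toland [21], we call $x$ a *critical point* of the pair $(f,g)$ if $\partial f(x)\cap\partial g(x)\neq\emptyset$. The next result is an analogue of the theorems of [2, 7, 10], with the existence of critical points in place of the pointwise order.

**Theorem 4.2.** *Let $\mathcal F,\mathcal G:\Gamma_0(X)\to\Gamma_0(Y)$ be surjective. Suppose that $(f,g)$ has a critical point if and only if $(\mathcal Ff,\mathcal Gg)$ has one. Then there are $\lambda>0$ and $(u_0,u_0^*)\in Z_Y$ such that one of the following holds for all $f$, up to additive constants depending on $f$:*

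(i) *$\mathcal Ff=\mathcal Gf=\lambda f(E^{-1}(\cdot-u_0))+\langle\cdot,u_0^*\rangle$, for a fixed isomorphism $E:X\to Y$;*

(ii) *$X$ is reflexive and $\mathcal Ff=\mathcal Gf=\lambda f^*(E^{-1}(\cdot-u_0))+\langle\cdot,u_0^*\rangle$, for a fixed isomorphism $E:X^*\to Y$.*

**Proof.** If $\partial f_1=\partial f_2$, then $\partial(\mathcal Ff_1)$ and $\partial(\mathcal Ff_2)$ meet the same members of $\mathcal S(Y)$. By Lemma 2.1(i) they coincide. The same holds for $\mathcal G$.

Thus $\Phi(\partial f):=\partial(\mathcal Ff)$ and $\Psi(\partial f):=\partial(\mathcal Gf)$ are well-defined surjections, and they satisfy (3.2). Theorem 3.2(c) and Lemma 3.5 identify the subdifferentials of $\mathcal Ff$ and $\mathcal Gf$. These determine the functions up to constants. □

### 4.3. Partial inverses and a normal form in Hilbert spaces

Let $X=Y=\mathcal H$ be a Hilbert space, identified with its dual. For an orthogonal operator $U$ on $\mathcal H$, define $L_U(x,y)=(u,v)$ by

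$$u+v=x+y,\qquad u-v=U(x-y).$$

This is a similarity, because $4q(x,y)=\|x+y\|^2-\|x-y\|^2$. Let $R_A:=2(I+A)^{-1}-I$ denote the reflected resolvent of $A$.

**Theorem 4.3.** *Every duality scheme of order two from $\mathcal M(\mathcal H)$ onto itself is an elementary scheme followed by the transformation*

$$(R_A,R_B)\longmapsto(UR_A,\ R_BU^{-1}) \tag{4.1}$$

*for a unique orthogonal operator $U$. Every orthogonal operator occurs.*

**Proof.** Let $T=L+w_0$ be given by Theorem 3.2(b). Put $V=\{0\}\times\mathcal H$ and $N=L(V)$. Both $N$ and $j(N)=(jLj)(V)$ are maximal monotone. By Minty's theorem and monotonicity, the maps $(u,v)\mapsto u+v$ and $(u,v)\mapsto v-u$ are linear bijections from $N$ onto $\mathcal H$.

Since $q=0$ on $N$, we have $\|u+v\|=\|v-u\|$ there. Hence there is a unique orthogonal operator $U$ such that

$$N=\{(u,v)\mid v-u=U(u+v)\}=L_U(V).$$

The equality $L(V)=L_U(V)$ says exactly that $L_U^{-1}T$ is elementary.

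Finally, $R_A(x+y)=x-y$ for $(x,y)\in A$, and $j$ exchanges $x+y$ and $x-y$. Therefore $R_{L_U(A)}=UR_A$ and $R_{L_U^\flat(B)}=R_BU^{-1}$. Every $L_U$ induces a scheme, by Theorem 3.2(b). □

The choice $U=-I$ gives the dual equation (1.2). The reflection in a closed subspace gives Spingarn's partial inverse [20] with respect to that subspace.

Every transformation (4.1) leaves the Douglas–Rachford operator $\frac12(I+R_BR_A)$ unchanged. For $U=-I$ this is the self-duality observed by Eckstein [8]; see also [4]. Theorem 4.3 shows that, after an elementary change of variable, every duality scheme of order two on $\mathcal M(\mathcal H)$ has this property.
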